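# Reliable Inference for the Cost of a Second Opinion, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that procures language model inference can select one qualified provider and pay it a second price. If responses can be checked, it can instead pass each failed query on to another provider. Such *cascades* can be far cheaper and more reliable than any single provider. We ask how much of this saving survives when providers name their own prices. We consider pass/fail checks and fixed, arbitrarily correlated failures. Each provider has one private cost per call, which does not depend on which of its rivals succeed.

Our benchmark is the *cost of a second opinion*. This is the least expected cost of calling providers in a fixed order until two succeed, over lists that fail on at most a fraction $\nu$ of queries even after any one provider is removed. Whenever such a list exists, a deterministic dominant-strategy platform that knows the failure distribution, but nothing about costs, fails on at most a fraction $2\nu$ of queries and pays $O(\log^4(1/\nu))$ times the benchmark. The bound does not depend on the number of providers, although the running time is exponential in it. Both the second-price rule and the VCG mechanism can pay $\Omega(1/\nu)$ times the benchmark, and no truthful mechanism can guarantee a factor below $\Omega(\log(1/\nu))$. When failure rates and costs must be learned over a known, sufficiently large number $T$ of queries, the guarantee persists up to constants, with overhead and gains from deviating of order $T^{-1/2}$ per query.

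## 1 Introduction

What is the competitive price of inference at a guaranteed level of quality? Rontogiannis, Artola Velasco and Gomez Rodriguez [1] gave an answer for platforms that send each query to one provider. Their platform learns which providers meet a quality threshold, and its average payment converges to $c_{(2)}$, the second-lowest mean cost among them.

That platform grades every response, yet it never acts on a failure by asking someone else. As an illustration, suppose a user needs 99% of her programs to pass their tests. Two large models cost \$1 per call and always succeed. Two small models cost \$0.01 and succeed on the same 97% of queries. Only the large models qualify, so $c_{(2)}$ is \$1. Trying a small model first costs \$0.04 per query. Even obtaining two correct answers to every query costs only \$0.08.

However, a buyer who combines providers must pay each of them a strategic rent, and these rents add up. When a team must be hired outright, no truthful mechanism keeps the total within a constant factor of the cost of a competing team, and the overpayment can be polynomial in the team's size [2, 3]. It is therefore not clear that the user can keep the savings of a cascade.

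In this work, we show that she can, up to logarithmic factors. We assume pass/fail checks, fixed success patterns, one private cost per call, and that no provider is indispensable. We compare payments with the cost $C_2(\nu)$ of a second opinion at failure rate $\nu$. This cost is at most $2c_{(2)}$ whenever two providers qualify on their own, and it can be smaller by a factor of order $1/\nu$. Our results are as follows.

- A truthful platform fails on at most a fraction $2\nu$ of queries and pays $O(\log^4(1/\nu))\,C_2(\nu)$, for any number of providers and any correlation among their failures (Theorems 2 and 3). It runs in exponential time.
- The second-price rule and its usual extension, the VCG mechanism, can pay $C_2(\nu)/(7\nu)$ (Proposition 1). Their markup is exponential in the number of "nines" of reliability, while ours is polynomial in it.
- Every truthful mechanism has markup $\Omega(\log(1/\nu))$ on some failure distribution. Some slack in the failure rate is also necessary (Theorem 4).
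- With a known, sufficiently long horizon, an approximately truthful version needs no initial knowledge of failures or costs (Theorem 5).

**Further related work.** Recent auctions for routing queries select one provider per query [1, 4, 5], or study first-price equilibria under a fixed routing policy [6]. Cascades of language models have been optimized at given prices [7, 8]. With known costs, finding the best cascade is the min-sum, or pipelined, set cover problem [9, 10], and our benchmark is a version of it with coverage requirement two [11]. Mechanisms for hiring unreliable providers redundantly have been designed for welfare and for the buyer's expected utility [12, 13]. We are not aware of an earlier prior-free bound on payments for cascades with correlated failures.

Our question belongs to the literature on frugal mechanisms [2, 3, 14–18], where each agent is either hired or not. In a cascade, a provider can be hired for a small fraction of the queries, which is what lets us avoid polynomial overpayment.

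At a technical level, we borrow several ideas. Pruning the bidders in a way that survivors cannot influence is due to Chen, Elkind, Gravin and Petrov [17]. Prices proportional to coverage appear in budget-feasible mechanisms [19]. Our test weights come from Owen's integral formula for the Shapley value [20], and isolating one element by sampling at many densities goes back to Valiant and Vazirani [21]. Our lower bound superposes two-team instances in the style of [2, 3], and Section 5 uses a randomly shifted grid as in [22]. The new ingredient is a price cap computed from simulated outages, together with a proof that enforcing the cap loses almost no reliability.

## 2 A Procurement Platform for Cascades

In this section, we describe the market, the benchmark and the platform. Until Section 5, the platform knows the distribution of failures and each provider knows its own mean cost.

There are $N$ providers. Each query has a *success set* $X\subseteq[N]$, consisting of the providers whose response would pass the check. It is drawn from an arbitrary distribution $P$. We say that $X$ *meets* $S$ if $X\cap S\ne\emptyset$, and that it *misses* $S$ otherwise. Let
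$$f(S)=\Pr(X\cap S=\emptyset),\qquad f_2(S)=\Pr(|X\cap S|\le 1).$$
Provider $i$ has a private mean cost $c_i\in[0,c_{\max}]$ per call. Its cost on a query may depend on its own success, but is independent of $X\setminus\{i\}$. It submits a bid $b_i\in[0,c_{\max}]$ and controls nothing else. We write $b(S)=\sum_{i\in S}b_i$, and similarly $c(S)$.

A *cascade* is a list $(j_1,\dots,j_n)$ of distinct providers, called in order until one succeeds. With $S_k=\{j_1,\dots,j_k\}$, it reaches $j_k$ with probability $f(S_{k-1})$ and fails with probability $f(S_n)$.

A *mechanism* maps bids to a cascade, volumes $x_i\in[0,1]$ and payments $\pi_i$ per user query. Provider $i$ is called on a fraction $x_i$ of the queries. This fraction must be at least the probability that the cascade reaches $i$, and surplus responses are discarded. The provider's profit is $\pi_i-c_ix_i$. The mechanism is *truthful* if, whatever the others bid, bidding $c_i$ maximizes this profit and makes it nonnegative.

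Fix $\nu\in(0,1)$. A cascade is *redundant* if $f(S_n\setminus\{i\})\le\nu$ for every $i\in[N]$. We assume throughout that a redundant cascade exists, which means that no provider is indispensable. The *cost of a second opinion* is
$$C_2(\nu)=\min_{\text{redundant cascades}}\ \sum_{k=1}^n c_{j_k}\,f_2(S_{k-1}).\tag{1}$$
If two providers each have quality at least $1-\nu$, the two cheapest such providers form a redundant cascade, so $C_2(\nu)\le 2c_{(2)}$. The *markup* of a mechanism is the least $\alpha$ such that $\sum_i\pi_i\le\alpha\,C_2(\nu)$ for every cost vector, under truthful bids.

Our platform has a slack parameter $\gamma\in(0,1]$. Set
$$L=\lceil\log_2(1/(\gamma\nu))\rceil,\qquad \rho_0=2^{-L},\qquad D=20L^3,\qquad v_j=\min\{1,\nu+2^{1-j}\}\quad(0\le j\le L).$$
Ties between sets are always broken by a fixed order. The platform is built from three components.

**Shortlists.** For a penalty $\lambda>0$ on failures, the shortlist is
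$$A_\lambda=\arg\min_{S\subseteq[N]}\ b(S)+\lambda f(S).\tag{2}$$

**Outage tests.** Given a shortlist $A$, the platform simulates the outage of each subset $F\subseteq A$. A test $\tau$ consists of such a set $F_\tau$, an event $E_\tau$ describing the queries at risk, and a weight $\omega_\tau$. Let $p_\rho(F)=\rho^{|F|}(1-\rho)^{|A\setminus F|}$. Each $F\subseteq A$ gives two tests:

- an *isolating* test, with $E_\tau=\{|X\cap F|=1\}$ and $\omega_\tau=\int_{\rho_0}^1p_\rho(F)\,\frac{d\rho}{\rho}$;
- a *residual* test, with $E_\tau=\{|X\cap F|\ge1\}$ and $\omega_\tau=p_{\rho_0}(F)$.

For a budget $B>0$, the *backup* $U_\tau$ minimizes $\Pr(E_\tau,\ X\text{ misses }U)$ over sets $U\subseteq[N]\setminus F_\tau$ with $b(U)\le B$. The *exposure* of $i\in A$ is its share of the queries that backups fail to rescue:
$$w_i(A,B)=\sum_{\tau:\,i\in F_\tau}\omega_\tau\,\mathbb E\!\left[\frac{\mathbf 1\{E_\tau,\ i\in X,\ X\text{ misses }U_\tau\}}{|X\cap F_\tau|}\right],\tag{3}$$
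where $0/0=0$. Every backup in this sum excludes $i$. Hence, given $A$, the exposure of $i$ does not depend on $b_i$.

**Replacement costs.** Let $R_i=\min\{b(S): i\notin S,\ f(S)\le\nu\}$. This quantity does not depend on $b_i$ either.

Algorithm 1 combines these components.

> **Algorithm 1.** It buys a cascade at capped prices.
>
> 1. For each $j\in\{1,\dots,L\}$ and each $B\in\{2^k:k\in\mathbb Z\}$, let $\lambda=D2^jB$. Provider $i$ *wins auction* $(j,B)$ if $B<R_i$, $i\in A_\lambda$, and
> $$b_i\le2\lambda\,w_i(A_\lambda,B)\quad\text{or}\quad B\le2^{-L}R_i.$$
> 2. A provider bidding $0$ has tier $0$. Any other provider's tier is the least $j$ for which it wins some auction $(j,B)$, if there is one.
> 3. The cascade lists the providers that have a tier, in increasing order of tier. A provider in tier $j$ gets volume $x_i=v_j$. All others get volume $0$.
> 4. Provider $i$ is paid
> $$\pi_i=b_i\,x_i(b)+\int_{b_i}^{c_{\max}}x_i(u,b_{-i})\,du.\tag{4}$$

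For given bids only finitely many budgets matter, because for small $\lambda$ the shortlist contains only providers bidding $0$. Eq. 4 is the standard payment rule for one-parameter agents [23, 24].

## 3 Pricing Cascades Through Competition

In this section, we first show that the two standard pricing rules lose the benefit of cascading, and then that Algorithm 1 retains it. All proofs are in Appendix A.

The VCG mechanism selects the cheapest cascade meeting a failure target. It pays each provider its cost plus the increase in the optimum that its removal would cause.

**Proposition 1.** *For every $\nu\le1/4$, there is a market with $C_2(\nu)\le7\nu$ in which, for every failure target in $[\nu,2\nu]$, the second-lowest cost among qualified providers is $1$ and VCG pays at least $1$.*

In this market, many free specialists handle the easy queries, and a cheap generalist could replace all of them at once. Calling the generalist is not worthwhile when only one specialist is missing. VCG therefore pays each specialist as if its only substitute were the most expensive model. This is why our tests remove many providers at a time.

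**Theorem 2.** *Suppose a redundant cascade exists. Then Algorithm 1 is truthful. For every bid vector, its cascade reaches each provider $i$ with probability at most $x_i$ and fails with probability at most $(1+\gamma)\nu$.*

The difficulty is that the cap $2\lambda w_i$ may reject many shortlisted providers at once, and the platform does not directly hire the backups that justified the rejections. We resolve this by dividing the queries left uncovered into two kinds. Those that backups cannot rescue must be rare, since otherwise the rejected bids would be so high that the shortlist could not have been optimal. Those that backups can rescue are almost all covered by the next shortlist, $A_{\lambda/2}$, which competes in the auction with half the budget. After $L$ such steps the budget is small enough to drop the cap.

Our main result bounds the total payment.

**Theorem 3.** *Suppose a redundant cascade exists. For every $N$, $P$ and cost vector, under truthful bids Algorithm 1 pays*
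$$\sum_i\pi_i\le\Gamma\,C_2(\nu),\qquad\text{where}\quad\Gamma=400L^3(L+2/\gamma).$$
*In particular, for $\gamma=1$ and $\nu\le1/2$, it fails with probability at most $2\nu$ and has markup $O(\log^4(1/\nu))$.*

The reason is that an isolating test puts a query at risk only if exactly one of its solvers is in the outage. If some set of cost at most $B$ solves that query twice, one of the two solvers remains available. Total exposure is thus controlled by the fraction of queries for which budget $B$ cannot buy a second opinion. Summing this fraction over budgets gives Eq. 1.

As a special case, let $P$ be uniform over $n$ elements, each covered by at least two providers. Taking $\nu=1/(3n)$ and $\gamma=1$ forces the failure rate to be zero. We obtain a truthful auction for min-sum set cover that pays $O(\log^4n)$ times the optimal cost of covering every element twice.

## 4 Limits on the Price of Reliability

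In this section, we show that neither the growth of the markup nor the slack in the failure rate can be removed. We allow randomized mechanisms that know $P$. For them, profits, payments and failure rates are averaged over the mechanism's own randomness.

**Theorem 4.**

*(i) There is a constant $a>0$ such that, for every sufficiently small $\nu$, there is a distribution $P$ with $O(\nu^{-1/2})$ providers on which every truthful mechanism with failure rate at most $2\nu$ has markup at least $a\log(1/\nu)$.*

*(ii) For every $\nu\in(0,1)$ and every $\alpha$, there is a distribution $P$ on which every truthful mechanism with failure rate at most $\nu$ has markup greater than $\alpha$.*

*In both cases a redundant cascade exists.*

For claim (i), we use about $\frac12\log_2(1/\nu)$ submarkets whose costs lie on different scales. A cascade that knows the costs can sort the submarkets by scale, so that they barely delay one another. Once information rents are included, all submarkets become equally expensive, and the total is quadratic rather than linear in their number.

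Together, Theorems 3 and 4 place the best worst-case markup at failure rate $2\nu$ between $\Omega(\log(1/\nu))$ and $O(\log^4(1/\nu))$.

## 5 Learning the Price of a Cascade

In this section, we return to the informational setting of [1]: the platform does not know $P$, and providers do not know their costs. There are $T$ queries, with $T$ known to the platform. The success set and the vector of realized costs are i.i.d. across queries. Provider $i$'s realized cost lies in $[0,c_{\max}]$, has mean $c_i$, and is independent of $X\setminus\{i\}$.

Let $m=\lceil\sqrt T\rceil$ and $T'=T-m$. The platform proceeds as follows.

1. It sends the first $m$ queries to every provider, pays $c_{\max}$ per call, and records the empirical distribution $\hat P$ of success sets.
2. Providers simultaneously submit one bid each. The platform then draws $\xi$ uniformly from $[0,1)$. It rounds each positive bid $b$ up to the grid $\{2^{\xi+k}:k\in\mathbb Z\}$ and caps the result at $c_{\max}$. Call the outcome $r(b)$, with $r(0)=0$.
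3. It computes the cascade and volumes of Algorithm 1 from the rounded bids, using $\hat P$, slack $\gamma$ and target $\hat\nu=(1+\gamma)\nu$. If no cascade is redundant for $\hat P$ and $\hat\nu$, it stops.
4. Provider $i$ receives a quota of $n_i=\min\{T',\lceil3T'x_i\rceil\}$ calls. It is paid according to Eq. 4, with $n_i$, as a function of its unrounded bid, in place of $x_i$.
5. Each remaining query goes down the cascade, skipping providers with no quota left. A provider is also called whenever its remaining quota equals the number of remaining queries, so it serves exactly $n_i$ calls.

**Theorem 5.** *Suppose a redundant cascade exists, $\nu<1/2$, and $\sqrt T\ge(N+1+\ln T)/(\gamma\nu)^2$. Let $\hat c_i$ be provider $i$'s average cost on the first $m$ queries. Then:*

*(i) Under any bidding strategies, the expected fraction of queries left without a correct response is at most $(1+4\gamma)\nu+2/T$.*

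*(ii) Whatever the others do, no bidding strategy earns provider $i$ more than $2c_{\max}/\sqrt T$ per query, in expectation, above what bidding $\hat c_i$ earns.*

*(iii) If every provider bids $\hat c_i$, the expected payment per query is at most $8\Gamma\,C_2(\nu)+2Nc_{\max}/\sqrt T$.*

No provider needs to meet the quality threshold on its own, and the bounds involve no gaps between costs or qualities. Claim (ii) covers providers who know the horizon and maximize their total expected profit.

## 6 Discussion and Limitations

**Methodology.** We did not close the gap between $\log(1/\nu)$ and $\log^4(1/\nu)$. We also do not know whether a polylogarithmic markup is possible in polynomial time. Our proof uses exact minimizers in Eq. 2, both to stop survivors from influencing the shortlist and to bound the rejected bids. Further, each provider offers a single service and is called at most once per query. Providers with several models, or who can deliberately fail, would have more than one private parameter.

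**Evaluation.** Our results are theoretical, and the constants are large. They establish how the price of reliability scales, not a saving at any practical value of $\nu$. In markets where $c_{(2)}$ is already close to $C_2(\nu)$, the platform of [1] has the better guarantee.

**Practical considerations.** We assume that checks are correct, and we ignore latency and collusion. We also assume that a provider's cost is independent of its rivals' success. This holds if each call buys a fixed amount of computation. It may fail under per-token billing, because hard queries tend to produce long responses.

## 7 Conclusions

In this work, we studied the price of reliable inference when a platform can pass failed queries from one provider to another. In our model, the second-price and VCG rules can lose a factor of order $1/\nu$ against the cost of a second opinion. A platform that caps prices using simulated outages loses only a polylogarithmic factor, and a logarithmic loss is unavoidable.

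## A Proofs

The lemmas used below are stated and proved in Appendix B. In the examples we take $c_{\max}=1$, which loses no generality.

### A.1 Proof of Proposition 1

A query is hard with probability $3\nu$ and easy otherwise. The market contains:

- $k=\lceil\nu^{-2}\rceil$ specialists of cost $0$, who split the easy queries into disjoint parts of equal probability;
- a generalist of cost $\nu$, who solves exactly the easy queries;
- two experts of cost $1$, who solve every query.

Listing them in this order gives a redundant cascade, so $C_2(\nu)\le\nu+2\cdot3\nu=7\nu$. Only the experts qualify on their own, so $c_{(2)}=1$.

Every cascade meeting the target contains an expert, and reaches its first expert with probability at least $3\nu$. The specialists followed by one expert are therefore optimal, at cost $3\nu$.

Now remove one specialist. If the generalist precedes the first expert, the cost is at least $3\nu+3\nu^2$. Otherwise, it is at least $3\nu+(1-3\nu)/k$. Since $(1-3\nu)/k\le\nu^2$, VCG pays each specialist at least $(1-3\nu)/k$. Its total payment is at least $3\nu+(1-3\nu)=1$. ∎

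### A.2 Proof of Theorem 2

*Truthfulness.* Suppose $i$ wins auction $(j,B)$ and lowers its bid. By Lemma 6(i), the shortlist does not change. Hence $w_i$ does not change, and neither does $R_i$, so $i$ still wins. Since $v_j$ is nonincreasing in $j$ and $v_0=1$, the volume $x_i$ is nonincreasing in $b_i$.

By Eq. 4, bidding $c_i$ earns $\int_{c_i}^{c_{\max}}x_i(s,b_{-i})\,ds\ge0$. This exceeds the profit from bidding $u$ by
$$\int_{c_i}^{u}\bigl(x_i(s,b_{-i})-x_i(u,b_{-i})\bigr)\,ds\ \ge\ 0.\tag{5}$$

*Reliability.* Let $W_j$ be the set of providers with tier at most $j$. We claim that
$$f(W_j)\le\nu+2^{-j},\qquad 1\le j\le L.\tag{6}$$

Let $S$ minimize $b(S)$ subject to $f(S)\le\nu$. Then $b(S)\le R_i$ for all $i$. If $b(S)=0$, every member of $S$ has tier $0$ and Eq. 6 holds.

Otherwise, let $B_0$ be the power of two in $[b(S)/2,\,b(S))$. For $0\le s\le L$, put
$$B_s=2^{-s}B_0,\qquad\lambda_s=D2^jB_s,\qquad A^s=A_{\lambda_s},\qquad K^s=\{i\in A^s:b_i\le2\lambda_sw_i(A^s,B_s)\}.$$
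Since $B_s<R_i$ for all $i$, we have $K^s\subseteq W_j$. Since $B_L\le2^{-L}R_i$ for all $i$, we also have $A^L\subseteq W_j$. Comparing $A^0$ with $S$ in Eq. 2 gives
$$f(A^0)\le f(S)+b(S)/\lambda_0\le\nu+2/(D2^j).$$

Suppose $X$ misses $W_j$ but meets $A^0$. Let $s$ be the last index for which $X$ meets $A^s$. Then $s<L$, and $X$ misses $K^s\cup A^{s+1}$. Applying Lemma 9 for each $s$,
$$f(W_j)\le\nu+\frac{2+8L^3}{D2^j}+Le^{-2L}\le\nu+2^{-j-1}+2^{-L-1}\le\nu+2^{-j}.$$
Here we used $D=20L^3$ and $2L\le(e^2/2)^L$. This proves Eq. 6.

Taking $j=L$, the cascade fails with probability at most $\nu+2^{-L}\le(1+\gamma)\nu$. A provider in tier $j\ge2$ is reached with probability at most $f(W_{j-1})\le v_j$. Providers in tiers $0$ and $1$ have volume $1$. ∎

### A.3 Proof of Theorem 3

Let $b=c$ and $R=\max_iR_i$. Let $\varphi$ be as in Lemma 8.

If $i$ wins auction $(j,B)$, let $\theta_i(j,B)$ be the supremum of the bids with which it would win that auction. Otherwise, set $\theta_i(j,B)=0$. Every auction that $i$ wins with a bid $u\ge b_i$ is also won with $b_i$. For every positive $u\ge b_i$, we therefore have
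$$x_i(u,b_{-i})\le\sum_{(j,B)}v_j\,\mathbf 1\{u\le\theta_i(j,B)\}.$$
Substituting in Eq. 4,
$$\pi_i\le\sum_{(j,B)}v_j\,\theta_i(j,B).\tag{7}$$

Fix an auction $(j,B)$, with penalty $\lambda=D2^jB$, and a winner $i$. By Lemma 6(i), all winning bids of $i$ produce the same shortlist $A_\lambda$. There are two cases.

- If $B>2^{-L}R_i$, the cap applies, so $\theta_i\le2\lambda w_i(A_\lambda,B)$.
- If $B\le2^{-L}R_i$, Lemma 6(iii) gives $\theta_i\le\lambda\Pr(X\cap A_\lambda=\{i\})$. These events are disjoint for different $i$.

There are no winners when $B\ge R$. When $B<R$, Lemma 10 gives $\varphi(B)>\nu\ge\rho_0^2$, so Lemma 8 yields $\sum_iw_i\le2\varphi(B)$. Hence
$$\sum_i\theta_i(j,B)\le D2^jB\,\Bigl(4\varphi(B)\,\mathbf 1\{B<R\}+\mathbf 1\{B\le2^{-L}R\}\Bigr).$$

We now sum over powers of two $B$. Since $\varphi$ is nonincreasing, $B\varphi(B)\le2\int_{B/2}^B\varphi$. By Lemma 10,
$$\sum_{B<R}B\varphi(B)\le2C_2(\nu),\qquad\sum_{B\le2^{-L}R}B\le2\nu R\le2C_2(\nu).$$
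Thus $\sum_B\sum_i\theta_i(j,B)\le10D2^jC_2(\nu)$.

Finally, $2^L<2/(\gamma\nu)$ implies
$$\sum_{j=1}^Lv_j2^j\le2L+\nu2^{L+1}\le2L+4/\gamma.$$
By Eq. 7, the total payment is at most $10D(2L+4/\gamma)\,C_2(\nu)=\Gamma\,C_2(\nu)$. ∎

### A.4 Proof of Theorem 4

Both parts use independent random costs. Provider $i$ is *costly* with some probability $\delta_i$, in which case $c_i=\delta_i$. Otherwise, $c_i=0$.

Fix the other costs. Truthfulness for a provider of cost $0$, and nonnegative profit for a costly one, give
$$\pi_i(0,c_{-i})\ge\pi_i(\delta_i,c_{-i})\ge\delta_i\,x_i(\delta_i,c_{-i}).$$
Since $i$ is costly with probability $\delta_i$, it follows that
$$\mathbb E\sum_i\pi_i\ \ge\ \mathbb E\sum_{i\text{ costly}}x_i.\tag{8}$$

A *block of size $k$* consists of $k$ row providers and $k$ column providers, each with $\delta_i=1/k$. Its *cells* are the $k^2$ pairs of one row and one column. The number of costly providers in a block has mean $2$ and second moment at most $6$. With probability at least $(1-1/e)^2>0.39$, the block has a cell whose two providers are both costly.

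*Claim (i).* Let $n$ be the largest integer with $\sum_{s=1}^n4^s\le1/(2\nu)$. Then $n=\frac12\log_2(1/\nu)-O(1)$, and we may assume $n\ge3$. Take one block of size $2^s$ for each $s\le n$, and let $X$ be a uniformly random cell. Each cell has probability $p=1/\sum_{s\le n}4^s\ge2\nu$.

We first bound the benchmark. List all providers of cost zero, and then the costly ones in decreasing order of $s$. This cascade is redundant. Let $N_s$ be the number of costly providers in block $s$. When a costly provider of block $s$ comes up, a query still lacks two successes only if its cell contains a costly provider from some block $t\le s$. This has probability at most $\sum_{t\le s}N_t2^tp$. Hence
$$\mathbb E\,C_2(\nu)\le p\sum_{s\le n}\sum_{t\le s}2^{t-s}\,\mathbb E[N_sN_t]\le12np.$$

Next, we bound the payment. Mark one cell with two costly providers in each block that has such a cell. Let $Z$ be the number of marked cells, so that $\mathbb EZ\ge0.39n$. Let $Y$ be the number of marked cells that the mechanism's cascade misses. The failure constraint gives $\mathbb EY\le2\nu/p\le1$.

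Each of the other $Z-Y$ marked cells is first solved by a costly provider, and these providers are distinct. The $\ell$-th of them from the end of the cascade is reached on at least $\ell$ cells, so its volume is at least $\ell p$. By Eq. 8 and Jensen's inequality,
$$\mathbb E\sum_i\pi_i\ge\frac p2\,\mathbb E(Z-Y)^2\ge\frac p2\,(0.39n-1)^2.$$
The markup is therefore at least $(0.39n-1)^2/(24n)=\Omega(\log(1/\nu))$.

*Claim (ii).* Take one block of size $k\ge2$. Let $X=\emptyset$ with probability $\nu$, and let $X$ be a uniformly random cell otherwise. A mechanism with failure rate at most $\nu$ must cover every cell almost surely. With probability at least $0.39$ it therefore lists a costly provider, which is reached with probability at least $\nu$. By Eq. 8, its expected payment is at least $0.39\nu$.

Listing all providers, with the free ones first, gives a redundant cascade. If $M$ providers are costly, then $C_2(\nu)\le(M/k)(\nu+M/k)$. The expectation of this bound is at most $2\nu/k+6/k^2$, which tends to $0$ as $k\to\infty$. ∎

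### A.5 Proof of Theorem 5

The condition on $T$ implies $T'\ge T/2$, $\nu T'\ge1$ and $m+1\le2\sqrt T$. Let $\hat f$ and $\hat f_2$ be computed from $\hat P$. Let $\mathcal E$ be the event that $|\hat f(S)-f(S)|\le\gamma\nu$ for all $S\subseteq[N]$. Hoeffding's inequality gives
$$\Pr(\mathcal E^c)\le2^{N+1}e^{-2m\gamma^2\nu^2}\le1/T.$$
On $\mathcal E$, every cascade that is redundant for $(P,\nu)$ is redundant for $(\hat P,\hat\nu)$, so the platform does not stop.

*Claim (i).* Each of the first $m$ queries fails with probability $f([N])\le\nu$. On $\mathcal E$, Theorem 2 shows that the chosen cascade fails with true probability at most $(1+\gamma)\hat\nu+\gamma\nu\le(1+4\gamma)\nu$. It reaches a listed provider $i$ with probability at most $x_i+\gamma\nu\le2x_i$, because $x_i\ge\nu$.

A provider whose remaining quota equals the number of remaining queries is never skipped afterwards. So the first skip requires the cascade to reach some provider $i$ more than $n_i$ times. This is impossible if $n_i=T'$. Otherwise $n_i\ge3T'x_i$, and Hoeffding's inequality bounds its probability by $e^{-2T'\nu^2}$. A union bound shows that a skip occurs with probability at most $Ne^{-T\nu^2}\le1/T$. Adding $\Pr(\mathcal E^c)$ proves the claim.

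*Claim (ii).* The profit on the first $m$ queries does not depend on the bid. Whether $i$ is called on a later query depends only on the past and on $X\setminus\{i\}$. Its expected cost on those queries is therefore $c_in_i$.

Fix the first $m$ queries, the other bids and $\xi$. The quota is nonincreasing in the bid. By Eq. 5, no bid earns more than $c_i$ does. Bidding $\hat c_i$ loses at most $T|\hat c_i-c_i|$, and it loses nothing if $r(\hat c_i)=r(c_i)$.

If $c_i=0$, then $\hat c_i=0$ almost surely. Otherwise, the probability over $\xi$ that $r(\hat c_i)\ne r(c_i)$ is at most
$$\min\{1,|\log_2(\hat c_i/c_i)|\}\le2|\hat c_i-c_i|/c_i.$$
Since $\operatorname{Var}(\hat c_i)\le c_ic_{\max}/m$, the expected total loss is at most
$$2T\operatorname{Var}(\hat c_i)/c_i\le2Tc_{\max}/m\le2c_{\max}\sqrt T.$$

*Claim (iii).* The first $m$ queries cost $Nmc_{\max}$. Later payments never exceed $c_{\max}$ per call, so $\mathcal E^c$ contributes at most $Nc_{\max}$ in expectation.

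On $\mathcal E$, we have $n_i\le4Tx_i$ at every bid vector. As a function of $i$'s unrounded bid $u$, the volume is $x_i(r(u))$. This is constant on $[b_i,r(b_i)]$ and at most $x_i(u)$ everywhere. Hence $i$'s later payment is at most $4T$ times the payment of Algorithm 1 at the rounded bids.

Let $(j_1,\dots,j_n)$ attain $C_2(\nu)$. We apply Theorem 3 with the rounded bids as costs. Its constant for $\hat\nu$ is at most $\Gamma$, and $r(\hat c_i)\le2\hat c_i$. So the later payments total at most
$$8T\Gamma\sum_k\hat c_{j_k}\,\hat f_2(S_{k-1}).$$
Since $j_k\notin S_{k-1}$, the two factors in each term are independent. They are also unbiased, so the sum has expectation $C_2(\nu)$. Adding $N(m+1)c_{\max}$ and dividing by $T$ proves the claim. ∎

## B Auxiliary lemmas

**Lemma 6 (Shortlists).** *Let $A=A_\lambda$.*

*(i) If $i\in A$ lowers its bid, the shortlist remains $A$.*

*(ii) For every $U\subseteq[N]$, $\Pr(X\text{ meets }U\text{ and misses }A)\le b(U)/\lambda$.*

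*(iii) For every $i\in A$, $b_i\le\lambda\Pr(X\cap A=\{i\})$.*

*Proof.* Lowering $b_i$ reduces the objective of all sets containing $i$ by the same amount and leaves the others unchanged. The new minimizers are the old minimizers that contain $i$, and $A$ is still the first of them in the fixed order. Claims (ii) and (iii) follow by comparing $A$ with $A\cup U$ and with $A\setminus\{i\}$ in Eq. 2. ∎

**Lemma 7 (Test weights).** *The tests of a set $A$ satisfy $\sum_\tau\omega_\tau\le2L$ and, for every $X$,*
$$\sum_\tau\omega_\tau\mathbf 1\{E_\tau\}=\mathbf 1\{X\text{ meets }A\}.\tag{9}$$

*Proof.* The total weight is $\ln(1/\rho_0)+1=L\ln2+1\le2L$. Let $d=|X\cap A|$. If $d=0$, no event $E_\tau$ occurs. If $d\ge1$, the isolating tests contribute
$$\int_{\rho_0}^1d\,(1-\rho)^{d-1}\,\mathrm d\rho=(1-\rho_0)^d,$$
and the residual tests contribute $1-(1-\rho_0)^d$. ∎

**Lemma 8 (Total exposure).** *Let $\varphi(B)=\min\{f_2(S):b(S)\le B\}$. For every $A$ and $B$,*
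$$\sum_{i\in A}w_i(A,B)\le\varphi(B)+\rho_0^2.$$

*Proof.* Let $S$ attain $\varphi(B)$. The shares in Eq. 3 sum to one, and $S\setminus F_\tau$ is an admissible backup for test $\tau$. Hence
$$\sum_iw_i=\sum_\tau\omega_\tau\Pr(E_\tau,\ X\text{ misses }U_\tau)\le\sum_\tau\omega_\tau\Pr(E_\tau,\ X\cap S\subseteq F_\tau).$$
By Eq. 9, outcomes with $|X\cap S|\le1$ contribute at most $f_2(S)$ to the last sum.

Now fix $X$ with $|X\cap S|\ge2$. It contributes nothing to isolating tests, since these require $|X\cap F_\tau|=1$. The residual tests with $X\cap S\subseteq F_\tau$ have total weight at most $\rho_0^2$, since two given providers must both belong to $F_\tau$. ∎

**Lemma 9 (Loss from the cap).** *Fix $\lambda,B>0$. Let $A=A_\lambda$, $A'=A_{\lambda/2}$ and $K=\{i\in A:b_i\le2\lambda w_i(A,B)\}$. Then*
$$\Pr(X\text{ meets }A\text{ and misses }K\cup A')\le8L^2B/\lambda+e^{-2L}.$$

*Proof.* Let $J=A\setminus K$, and let $G$ be the event that $X$ meets $A$ and misses $K$. Define
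$$z(X)=\sum_\tau\omega_\tau\mathbf 1\{E_\tau,\ X\text{ meets }U_\tau\},\qquad y=\mathbb E\bigl[(1-z(X))\mathbf 1_G\bigr].$$
By Eq. 9, $0\le z\le1$.

*The rejected bids are large.* On $G$ we have $X\cap F_\tau\subseteq J$ for every test, so all shares in Eq. 3 go to members of $J$. Using Eq. 9 again,
$$\sum_{i\in J}w_i\ge\sum_\tau\omega_\tau\Pr(G,\ E_\tau,\ X\text{ misses }U_\tau)=y.$$
Every member of $J$ bids above its cap, so
$$b(J)\ge2\lambda y.\tag{10}$$

*The rejected bids are small.* Let $\kappa=2L$. Select each test independently with probability $1-e^{-\kappa\omega_\tau}$, and let $U$ be the union of the selected backups. Then $\mathbb E\,b(U)\le\kappa B\sum_\tau\omega_\tau\le4L^2B$. A given $X$ misses $U$ with probability at most $e^{-\kappa z(X)}$, which by convexity is at most $1-z(X)+e^{-\kappa}$.

For every realization of $U$, comparing $A$ with $K\cup U$ in Eq. 2 gives
$$b(J)\le b(U)+\lambda\bigl(f(K\cup U)-f(A)\bigr)\le b(U)+\lambda\Pr(G,\ X\text{ misses }U).$$
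Averaging over $U$, we get $b(J)\le4L^2B+\lambda y+\lambda e^{-2L}$. Together with Eq. 10, this yields
$$y\le4L^2B/\lambda+e^{-2L}.\tag{11}$$

*The next shortlist covers the rescued queries.* Applying Lemma 6(ii) to $A'$ and each backup,
$$\mathbb E\bigl[z(X)\mathbf 1\{X\text{ misses }A'\}\bigr]\le\sum_\tau\omega_\tau\frac{b(U_\tau)}{\lambda/2}\le4LB/\lambda.\tag{12}$$

Writing $1=(1-z)+z$, the probability in the statement is at most the sum of Eqs. 11 and 12. This sum is at most $8L^2B/\lambda+e^{-2L}$. ∎

**Lemma 10 (The benchmark).** *Let $b=c$ and $R=\max_iR_i$. Then $\varphi(u)>\nu$ for $0\le u<R$, and*
$$\nu R\le\int_0^R\varphi(u)\,du\le C_2(\nu).$$

*Proof.* Let $R=R_i$. If $c(S)<R_i$, then $f_2(S)\ge f(S\setminus\{i\})>\nu$. This proves the first claim and the first inequality.

Let $(j_1,\dots,j_n)$ be a redundant cascade. Then $c(S_n)\ge c(S_n\setminus\{i\})\ge R$. For $u\ge c(S_{k-1})$, we have $\varphi(u)\le f_2(S_{k-1})$. Therefore,
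$$\int_0^R\varphi(u)\,du\le\sum_{k=1}^n\int_{c(S_{k-1})}^{c(S_k)}\varphi(u)\,du\le\sum_{k=1}^nc_{j_k}f_2(S_{k-1}).$$
Minimizing over redundant cascades completes the proof. ∎
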